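# A Critical Discount Rate for the Turnpike Property in a Vintage Capital Model with a General Concave Technology

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the vintage capital model of Barucci and Gozzi, with reversible investment and quadratic adjustment costs, when the linear technology is replaced by any upper semicontinuous concave function of the capital stock. This allows for complementarities among vintages and for the constraint that capital be nonnegative. We find a critical discount rate $\rho^*$, which depends only on the adjustment costs and on the ageing of capital. Below $\rho^*$ every such technology has a unique long run equilibrium, all optimal paths converge to it at an explicit exponential rate, and a finite horizon turnpike estimate holds. No larger rate is valid for all technologies. At $\rho^*$ convergence still holds for smooth technologies. Above $\rho^*$ suitable technologies have periodic or chaotic optimal paths.

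**Key words:** Vintage Capital, Turnpike, Complementarities, State Constraints, Cycles.

**Classifications:** (JEL) C61, C62, E22; (AMS) 49J20, 49K20, 91B62.

## 1 Introduction

In this paper we determine when the long run equilibrium of a firm with vintage capital is stable whatever its technology. The model is that of [Barucci and Gozzi, 1996, Barucci and Gozzi, 1998]. Capital is indexed by time and vintage, and the firm can invest in both new and old goods at a quadratic cost.

Barucci and Gozzi take revenue to be linear in capital, so that optimal investment does not depend on the state. Theorem 5.2 of their report gives a unique long run equilibrium, which the optimal path approaches at the rate of physical decay. Their Proposition 5.3 concerns the turnpike property. They do not impose positivity of capital, and they leave open the case of nonlinear technologies with complementarities and spillovers.

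Later work has treated nonlinear revenue. Market power is studied in [Feichtinger et al., 2006] and dynamic programming in [Faggian and Gozzi, 2008]; see [Fabbri et al., 2025] for a survey. For a general smooth concave revenue, [Faggian, 2007] obtains a unique equilibrium under a smallness condition and does not address stability. The closest work is [Faggian et al., 2021]. It proves existence and uniqueness of the equilibrium for a smooth concave function of a single linear output, with convex costs more general than ours, and gives two stability results for an abstract closed loop equation. There too positivity of capital is only checked afterwards.

We keep the quadratic costs and reversible investment of the original model, and ask only that the technology be concave and upper semicontinuous. The costs and the ageing parameters define a critical discount rate $\rho^*$ and a number $\theta$ with the sign of $\rho^*-\rho$. We prove the following.

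- If $\rho<\rho^*$, there is a unique long run equilibrium and every optimal path converges to it at rate $\theta$ (Theorem 5.1). Finite horizon optimal paths obey a two-sided exponential turnpike estimate (Theorem 5.3). No larger rate holds for all technologies (Corollary 6.3).
- If $\rho=\rho^*$, exponential convergence holds for technologies with a Lipschitz gradient (Theorem 5.1).
- If $\rho>\rho^*$, some single-output technology with quadratic revenue has optimal cycles (Theorem 6.2). Moreover, any Lipschitz flow on a compact invariant subset of $\mathbb R^d$, slowed down and coupled with a rotation, is the optimal dynamics of some increasing concave technology (Theorem 6.4).

To our knowledge, no earlier work on this model gives an exact threshold, or proves convergence for general concave technologies under state constraints.

The arguments have several antecedents. In finite dimension, curvature conditions for stability are due to [Rockafellar, 1976], [Brock and Scheinkman, 1976] and [Magill, 1977], and [Scheinkman, 1978] shows that adjustment cost models can be stable at every discount rate. Here the inflow of new goods at the boundary makes the threshold finite. Our decay estimate uses the exponential weights of [Agmon, 1982]. Cycles in a vintage model appear in [Benhabib and Rustichini, 1991]. The idea of building a technology around prescribed dynamics comes from [Boldrin and Montrucchio, 1986] and [Sorger, 1990].

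Section 2 presents the model and Section 3 the state equation. Section 4 compares optimal paths, Section 5 proves convergence, and Section 6 proves sharpness. Sections 7 and 8 discuss irreversibility and exogenous innovation. Three technical proofs are in the Appendix.

## 2 The Model

Let $\rho,\mu,\lambda>0$, $\bar s\in(0,+\infty]$ and $H=L^2(0,\bar s)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The stock of capital obeys

$$
\partial_tk+\lambda\partial_sk+\mu k=u(t,s),\qquad k(t,0)=v(t),\qquad k(0,\cdot)=k_0\in H. \tag{1}
$$

The control $U=(v,u)$ takes values in $\mathbb R\times H$. Its components are investment in new goods and in vintage goods, and they are chosen independently, as in the enlarged control class of [Barucci and Gozzi, 1996]. The firm maximizes

$$
J(k_0;U)=\int_0^\infty e^{-\rho t}\,[F(k(t))-C(U(t))]\,dt,\qquad C(U)=q_0v+\beta_0v^2+\int_0^{\bar s}(qu+\beta u^2)\,ds, \tag{2}
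$$

over the set $\mathcal U$ of controls with $\int_0^\infty e^{-\rho t}(v^2+\|u\|^2)\,dt<\infty$. Let $\mathcal D$ be the set of $k_0$ for which some control gives $J>-\infty$.

**Assumption 2.1**

(i) *$\beta_0>0$, $q_0\in\mathbb R$, $q\in H$, and $\beta$ is measurable with $0<\inf\beta\le\sup\beta<\infty$.*

(ii) *The technology $F:H\to[-\infty,+\infty)$ is concave and upper semicontinuous, and $\mathcal D\ne\emptyset$.*

This Assumption is in force throughout. We call $F$ *smooth* if it is finite and differentiable with Lipschitz gradient $DF$.

The original model has $F(k)=\langle\alpha,k\rangle$ and $q_0=0$. A *single-output* technology has the form $F(k)=R(\langle\alpha,k\rangle)$. Any closed convex state constraint is imposed by setting $F=-\infty$ outside it. For instance, let $\sigma,\eta\in(0,1]$ and $0\le\alpha\in L^{2/(2-\sigma)}$. The CES technology $F(k)=(\int\alpha k^\sigma)^{\eta/\sigma}$ on $\{k\ge0\}$ satisfies (ii), and every $k_0\geq0$ belongs to $\mathcal D$.

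Write $m=\mu+\rho/2$ and $\|x\|_\beta^2=\int\beta x^2$. Define

$$
\Lambda=\inf_{0\ne x\in H^1(0,\bar s)}\frac{\beta_0x(0)^2+\|\lambda x'+mx\|_\beta^2}{\|x\|_\beta^2},\qquad \theta=\sqrt\Lambda-\frac\rho2. \tag{3}
$$

Thus $\Lambda$ is the bottom of the spectrum of a Sturm–Liouville form. With $a(x)=\beta_0x(0)^2+\|\lambda x'+\mu x\|_\beta^2$ and $b(x)=-\langle\beta x,\lambda x'+\mu x\rangle$, the *critical discount rate* is

$$
\rho^*=\inf\{a(x)/b(x):\ x\in H^1(0,\bar s),\ b(x)>0\}. \tag{4}
$$

The next Proposition is proved in Appendix A.

**Proposition 2.2** *We have $\Lambda>0$ and $0<\rho^*<\infty$, and $\theta$ has the sign of $\rho^*-\rho$. If $\beta$ is nonincreasing and $\kappa=\beta_0/(\lambda\beta(0))$, then*

$$
\Lambda\ge m^2-(m-\kappa)_+^2,\qquad \rho^*\ge2\kappa+2\sqrt{2\kappa\mu}.
$$

*Both are equalities when $\beta$ is constant and $\bar s=+\infty$.*

In particular, $\theta\geq\mu$ when $\beta$ is nonincreasing and $\kappa\ge m$.

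The substitution $s=\lambda\sigma$ replaces $\lambda$ by $1$ and $\beta$ by $\lambda\beta(\lambda\,\cdot)$. It leaves $\Lambda$, $\rho^*$ and $\kappa$ unchanged, so **from now on $\lambda=1$**. Constants called $M$ depend only on $\rho,\mu,\bar s,\beta_0,\beta$. Constants called $K$ may depend on the other data too, but never on time or on the horizon.

## 3 The state equation

For controls we use the notation

$$
(U,\tilde U)=\beta_0v\tilde v+\langle\beta u,\tilde u\rangle,\qquad |U|^2=(U,U),\qquad E_T(U)=\int_0^Te^{-\rho t}|U|^2dt,\qquad E=E_\infty.
$$

For a locally square integrable control, the mild solution of (1) is the continuous $H$-valued function

$$
k(t,s)=e^{-\mu t}k_0(s-t)1_{s>t}+e^{-\mu s}v(t-s)1_{s<t}+\int_0^{\min(t,s)}e^{-\mu r}u(t-r,s-r)\,dr. \tag{5}
$$

We call $(k,U)$ a *path*. Paths can be shifted in time and concatenated. The Cauchy–Schwarz inequality gives, for $t_0\le t$,

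$$
\|k(t)\|^2\le M\Big(e^{-\mu(t-t_0)}\|k(t_0)\|^2+\int_{t_0}^te^{-\mu(t-\tau)}|U(\tau)|^2d\tau\Big), \tag{6}
$$

and hence

$$
e^{-\rho T}\|k(T)\|^2+\int_0^Te^{-\rho t}\|k\|^2dt\le M\big(\|k_0\|^2+E_T(U)\big). \tag{7}
$$

Let $(z,W)$ be a path, with $W=(w_0,w)$, and let $\psi$ be a locally Lipschitz function of time. By the product rule along characteristics, $\psi z$ is driven by the control

$$
W^\psi=(\psi w_0,\ \psi w+\psi'z).
$$

Expanding the square gives

$$
|W^\psi|^2=(W,W^{\psi^2})+\psi'^2\|z\|_\beta^2. \tag{8}
$$

The next Lemma explains the role of $\Lambda$.

**Lemma 3.1** *If $(k,U)$ is a path with $k_0=0$ and $T\le\infty$, then $\Lambda\int_0^Te^{-\rho t}\|k\|_\beta^2\,dt\le E_T(U)$.*

**Proof.** We may assume that $E_T(U)<\infty$ and that $U=0$ after $T$. Extend $k$ and $U$ by zero to negative times. For each birth date $c\in\mathbb R$ put $x_c(s)=e^{-\rho(c+s)/2}k(c+s,s)$. By (5),

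$$
x_c(0)=e^{-\rho c/2}v(c),\qquad x_c'+mx_c=e^{-\rho(c+s)/2}u(c+s,s).
$$

So $x_c\in H^1$ for almost every $c$. Apply (3) to $x_c$ and integrate in $c$. ∎

Let $L^2_\rho$ be the space of $H$-valued functions $g$ with $\int_0^\infty e^{-\rho t}\|g\|^2dt<\infty$. The costate generated by a marginal revenue $g\in L^2_\rho$ is

$$
Pg(t,s)=\int_0^{\bar s-s}e^{-(\rho+\mu)r}g(t+r,s+r)\,dr.
$$

For every bounded nondecreasing $\psi\ge0$,

$$
\int_0^\infty e^{-\rho t}\psi^2\big(Pg(t,0)^2+\|Pg(t)\|^2\big)dt\le M\int_0^\infty e^{-\rho t}\psi^2\|g\|^2dt. \tag{9}
$$

To see this, use $Pg(t,s)^2\le M\int e^{-(\rho+\mu)r}g(t+r,s+r)^2dr$ and $\psi(t)\le\psi(t+r)$, and integrate. Finally, if $(z,W)$ is a path with $z(0)=0$ and $W\in\mathcal U$, then (5) and Fubini's theorem give

$$
\int_0^\infty e^{-\rho t}\langle g,z\rangle\,dt=\int_0^\infty e^{-\rho t}\big(Pg(t,0)\,w_0+\langle Pg,w\rangle\big)dt. \tag{10}
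$$

## 4 The reward functional and optimality conditions

Let $J_T$ be the integral (2) restricted to $[0,T]$. The following is proved in Appendix A.

**Proposition 4.1** *Let $k_0\in\mathcal D$. Then $J_T(k_0;U)\le K-\frac12E_T(U)$ for all $U\in\mathcal U$ and $T\le\infty$, and each $J_T(k_0;\cdot)$ has a unique maximizer on $[0,T]$.*

A path on $[0,T]$ is *admissible* if $J_T$ is finite. It is *efficient* if it also maximizes $J_T$ among paths with the same $k(0)$ and $k(T)$. By concatenation, an infinite horizon optimal path is efficient on every $[0,T]$, and its time shifts are optimal.

Since $F$ need not be differentiable, we use a first order condition that involves only its values.

**Lemma 4.2** *Let $(k,U)$ be efficient on $[0,T]$ and put $p=q+2\beta u$. Let $(\tilde k,\tilde U)$ be admissible, with any initial state. If $\phi\ge0$ is Lipschitz and $\phi(0)=\phi(T)=0$, then*

$$
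\int_0^Te^{-\rho t}\Big\{\phi\big[F(\tilde k)-F(k)-C'(U)(\tilde U-U)\big]-\phi'\langle p,\tilde k-k\rangle\Big\}dt\le0. \tag{11}
$$

*If $(k,U)$ maximizes $J_T$ with free final state, the condition $\phi(T)=0$ can be dropped.*

**Proof.** The path $k+\varepsilon\phi(\tilde k-k)$, with control $U+\varepsilon(\tilde U-U)^\phi$, is a competitor. For small $\varepsilon>0$, concavity shows that its revenue is at least $F(k)+\varepsilon\phi\,[F(\tilde k)-F(k)]$. Expand the cost, divide by $\varepsilon$ and let $\varepsilon\to0$. ∎

Adding two such inequalities eliminates the technology. This gives our main estimate, which holds for either sign of $\theta$.

**Proposition 4.3** *Let $(k^1,U^1)$ and $(k^2,U^2)$ be efficient on $[0,T]$, and put $z=k^1-k^2$, $W=U^1-U^2$. For $3\le t\le T-3$,*

$$
\|z(t)\|^2+\int_t^{t+1}|W|^2\le M\Big(e^{-2\theta t}\int_0^1\|z\|^2+e^{-2(\theta+\rho)(T-t)}\int_{T-1}^T\|z\|^2\Big). \tag{12}
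$$

*If both paths are optimal over the infinite horizon, then for $t\ge3$*

$$
\|z(t)\|^2+\int_t^{t+1}|W|^2\le Me^{-2\theta t}\max_{[0,1]}\|z\|^2. \tag{13}
$$

**Proof.** Put $N(\tau)=e^{-\rho\tau}\|z(\tau)\|_\beta^2$ and $\gamma=\sqrt\Lambda$. Let $\psi$ be Lipschitz with $\psi(0)=\psi(T)=0$. Write (11) with $\phi=\psi^2$ for each path against the other, and add. The terms in $F$, $q$ and $q_0$ cancel, leaving $\int_0^Te^{-\rho\tau}(W,W^{\psi^2})\,d\tau\le0$. By (8), and by Lemma 3.1 applied to $\psi z$,

$$
\Lambda\int_0^T\psi^2N\le E_T(W^\psi)\le\int_0^T\psi'^2N. \tag{14}
$$

Let $I=[t-2,t+2]$ and choose

$$
\psi(\tau)=\min(\tau,1,T-\tau)\,e^{-\gamma\operatorname{dist}(\tau,I)}.
$$

On $I$ we have $\psi=1$. On $[1,T-1]\setminus I$ we have $\psi'^2=\Lambda\psi^2$, so this region cancels between the two ends of (14). Also $|\psi'|\le Me^{-\gamma t}$ on $[0,1]$ and $|\psi'|\le Me^{-\gamma(T-t)}$ on $[T-1,T]$. Hence

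$$
\int_IN\le M\Big(e^{-2\gamma t}\int_0^1N+e^{-2\gamma(T-t)}\int_{T-1}^TN\Big). \tag{15}
$$

Next let $\psi$ equal $1$ on $[t-1,t+1]$, vanish outside $I$, and be affine in between. By (7) applied to $\psi z$, and then by (14),

$$
e^{-\rho t}\Big(\|z(t)\|^2+\int_t^{t+1}|W|^2\Big)\le ME_T(W^\psi)\le M\int_IN.
$$

Since $2\gamma-\rho=2\theta$ and $2\gamma+\rho=2(\theta+\rho)$, this and (15) give (12).

Over the infinite horizon $N$ is integrable by (7). The last term of (15) then vanishes as $T\to\infty$, which gives (13). ∎

We also need the maximum principle. Here $\partial F$ denotes the superdifferential.

**Proposition 4.4** *Let $(k,U)$ be a path with $U\in\mathcal U$. Suppose that for some $g\in L^2_\rho$ and almost every $t$,*

$$
g(t)\in\partial F(k(t)),\qquad q_0+2\beta_0v(t)=Pg(t,0),\qquad q+2\beta u(t)=Pg(t). \tag{16}
$$

*Then the path is optimal. If $F$ is smooth, then $\mathcal D=H$ and every optimal path satisfies (16) with $g=DF(k)$.*

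**Proof.** The supergradient inequality bounds $F(k(t))$ from below, so $J(k_0;U)$ is finite. For another path from $k_0$, concavity gives

$$
J(k_0;\tilde U)-J(k_0;U)\le\int_0^\infty e^{-\rho t}\big[\langle g,\tilde k-k\rangle-C'(U)(\tilde U-U)\big]dt.
$$

The right side is zero by (10) and (16).

If $F$ is smooth, it has at most quadratic growth. By (7), $J$ is then finite and differentiable on $\mathcal U$. By (10), its derivative vanishes exactly when (16) holds with $g=DF(k)$. ∎

## 5 Long run equilibrium and the Turnpike property

A *long run equilibrium* is an optimal path $(k_\infty,U_\infty)$ that is constant in time. We put $p_\infty=q+2\beta u_\infty$.

**Theorem 5.1**

(i) *Let $\rho<\rho^*$. There is exactly one long run equilibrium. For every $k_0\in\mathcal D$ the optimal path satisfies, for $t\ge3$,*

$$
\|k(t)-k_\infty\|^2+\int_t^{t+1}|U-U_\infty|^2\le Me^{-2\theta t}\max_{[0,1]}\|k-k_\infty\|^2,
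$$

*where $\theta>0$ and $M$ do not depend on $F$.*

(ii) *Let $F$ be smooth and $\rho\le\rho^*$. There is exactly one long run equilibrium, and $(k_\infty,p_\infty)$ is the only solution in $H^1\times H^1$ of*

$$
\begin{cases}
k'+\mu k=\dfrac{p-q}{2\beta},& k(0)=\dfrac{p(0)-q_0}{2\beta_0},\\[2mm]
-p'+(\rho+\mu)p=DF(k),& p(\bar s)=0.
\end{cases} \tag{17}
$$

*There are $M_F$ and $\vartheta>0$ such that, for all $k_0\in H$ and $t\ge0$,*

$$
\|k(t)-k_\infty\|\le M_F\,e^{-\vartheta t}\|k_0-k_\infty\|.
$$

*One can take $\vartheta=\theta$ when $\rho<\rho^*$.*

With state constraints the value function may be discontinuous, so a limit of optimal paths is not automatically optimal. The next Lemma deals with this point.

**Lemma 5.2** *Suppose that (13) holds for all pairs of optimal paths, with some constant in place of $M$ and some $\vartheta>0$ in place of $\theta$. Then there is exactly one long run equilibrium. Moreover, let $(\tilde k,\tilde U)$ be admissible on $[0,T]$, put $z=\tilde k-k_\infty$, and let $\phi\ge0$ be Lipschitz. Then*

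$$
\int_0^Te^{-\rho t}\Big\{\phi\big[F(\tilde k)-F(k_\infty)-C'(U_\infty)(\tilde U-U_\infty)\big]-\phi'\langle p_\infty,z\rangle\Big\}dt+\Big[e^{-\rho t}\phi\,\langle p_\infty,z\rangle\Big]_0^T\le0. \tag{18}
$$

**Proof.** Take any optimal path $(k,U)$, and let $(k^h,U^h)$ be its shift by $h\ge0$. For $h\le1$ and $t\ge3$ the hypothesis gives

$$
\|k(t+h)-k(t)\|+\|U^h-U\|_{L^2(t,t+1)}\le Ke^{-\vartheta t}.
$$

Summing a geometric series extends this to all $h\ge0$. Hence, as $h\to\infty$, $k^h$ converges uniformly to a constant $k_\infty$, and $U^h$ converges in $L^2(0,T)$ for every $T$. The limit of $U^h$ is invariant under all shifts, so it is a constant $U_\infty$. By (6), $(k_\infty,U_\infty)$ is a path.

Write (11) for $(k^h,U^h)$ against $(\tilde k,\tilde U)$, with $\phi\not\equiv0$ vanishing at both ends. As $h\to\infty$, every term converges to a finite limit except possibly the one containing $F(k^h)$. For that term, upper semicontinuity gives

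$$
\limsup_{h\to\infty}\int_0^Te^{-\rho t}\phi\,F(k^h)\,dt\le F(k_\infty)\int_0^Te^{-\rho t}\phi\,dt.
$$

Admissible paths exist, so $F(k_\infty)>-\infty$, and (18) follows for such $\phi$.

For general $\phi$, apply this case to $\phi(t)\min(t/\varepsilon,1,(T-t)/\varepsilon)$ and let $\varepsilon\to0$. Since $\langle p_\infty,z(t)\rangle$ is continuous, the boundary terms in (18) appear in the limit.

Now take $\phi=1$ and $\tilde k(0)=k_\infty$. By convexity of $C$,

$$
J_T(k_\infty;\tilde U)-J_T(k_\infty;U_\infty)\le-e^{-\rho T}\langle p_\infty,z(T)\rangle.
$$

For $\tilde U\in\mathcal U$ the right side tends to zero by (7). So the constant path is optimal. The hypothesis, applied to two equilibria, shows that they coincide. ∎

**Proof of Theorem 5.1.** Part (i) follows from Proposition 2.2, estimate (13) and Lemma 5.2.

For (ii), let $L>0$ be a Lipschitz constant of $DF$. Take two optimal paths, with difference $(z,W)$, and put $g=DF(k^1)-DF(k^2)$. The gradient of a concave function with an $L$-Lipschitz gradient is cocoercive [Baillon and Haddad, 1977]. Together with Proposition 4.4, this gives

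$$
\langle g,z\rangle\le-\|g\|^2/L,\qquad 2\beta_0w_0=Pg(\cdot,0),\qquad 2\beta w=Pg. \tag{19}
$$

Let $z^0$ be the uncontrolled path from $z(0)$. By (10),

$$
2E(W)=\int_0^\infty e^{-\rho t}\langle g,z-z^0\rangle\,dt\le\int_0^\infty e^{-\rho t}\Big(\|g\|\,\|z^0\|-\frac{\|g\|^2}L\Big)dt\le\frac L{4\rho}\|z(0)\|^2.
$$

So (7) bounds $\max_{[0,3]}\|z\|$ by a fixed multiple of $\|z(0)\|$.

When $\rho<\rho^*$, the decay estimate now follows from (i). When $\rho=\rho^*$, it follows in the same way from Lemma 5.2 and Lemma A.1, which provides (13) with a positive rate. Finally, (17) is the stationary form of (1) and (16), so its solutions are exactly the long run equilibria. ∎

**Theorem 5.3** *Let $\rho<\rho^*$ and $k_0\in\mathcal D$. Let $(k_T,U_T)$ maximize $J_T(k_0;\cdot)$. There is $K$, independent of $T$, such that*

$$
\|k_T(t)-k_\infty\|\le K\big(e^{-\theta t}+e^{-(\theta+\rho)(T-t)}\big),\qquad 0\le t\le T.
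$$

**Proof.** Put $z=k_T-k_\infty$ and $W=U_T-U_\infty$. By (12), it suffices to bound $\|z\|$ on $[0,T]$ uniformly in $T$.

Comparison with the infinite horizon optimum gives $J_T(k_0;U_T)\ge-K$. By Proposition 4.1, $E_T(U_T)\le K$, and by (7), $\|z(t)\|\le K$ for $t\le\min(1,T)$.

Now let $T\ge1$, $\psi(t)=\min(t,1)e^{\rho t/2}$ and $\phi=\psi^2$. Add (11), written for $k_T$ against $k_\infty$ with free final state, to (18), written with $\tilde k=k_T$. This gives

$$
2\int_0^Te^{-\rho t}(W,W^{\psi^2})\,dt\le\|p_\infty\|\,\|z(T)\|.
$$

Put $X=E_T(W^\psi)$. Since $\psi'=\rho\psi/2$ on $[1,T]$, identity (8) and Lemma 3.1 yield

$$
X\le K+\frac{\rho^2}{4\Lambda}X+\frac12\|p_\infty\|\,\|z(T)\|.
$$

By (7) applied to $\psi z$, we have $\|z(t)\|^2\le MX$ for $1\le t\le T$. As $\rho^2<4\Lambda$, it follows that $X\le K(1+\sqrt X)$. So $X$ is bounded, and hence so is $\|z\|$. ∎

## 6 Cycles and chaos above the critical rate

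Fix $\vartheta>\theta$, with $\vartheta<\mu$ if $\bar s=+\infty$, and put $\gamma=\vartheta+\rho/2>\sqrt\Lambda$. For $h\in H$ define $\pi$ and $x=Gh$ by

$$
\pi(s)=\int_s^{\bar s}e^{-(m+\gamma)(\sigma-s)}h(\sigma)\,d\sigma,\qquad x'+(m-\gamma)x=\frac\pi{2\beta},\qquad x(0)=\frac{\pi(0)}{2\beta_0}.
$$

The operator $G:H\to H^1$ is bounded. Its kernel is $e^{\gamma(s-\sigma)}\Gamma(s,\sigma)$, where

$$
\Gamma(s,\sigma)=e^{-m(s+\sigma)}\Big(\frac1{2\beta_0}+\int_0^{\min(s,\sigma)}\frac{e^{2mr}}{2\beta(r)}\,dr\Big)
$$

is positive and symmetric.

We build optimal paths from two pieces. The first is stationary. For $\bar g\in H$, let $\bar k$ be the stock that solves (17) with $\bar g$ in place of $DF(k)$.

The second piece depends on a bounded continuous function $\xi$ of the birth date:

$$
z(t,s)=e^{-\vartheta t}\xi(t-s)\,x(s),\qquad g(t,s)=e^{-\vartheta t}\xi(t-s)\,h(s). \tag{20}
$$

Direct computation gives $Pg=e^{-\vartheta t}\xi(t-s)\pi(s)$, and shows that $z$ is driven by the control $(Pg(\cdot,0)/2\beta_0,\ Pg/2\beta)$. This control lies in $\mathcal U$ because $\gamma>0$. By linearity $h$ and $\xi$ may be complex. Proposition 4.4 then gives, for real $c$:

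$$
\bar k+c\operatorname{Re}z\ \text{ is optimal whenever }\ \bar g+c\operatorname{Re}g(t)\in\partial F\big(\bar k+c\operatorname{Re}z(t)\big)\ \text{ for all }t\geq0. \tag{21}
$$

**Lemma 6.1** *There is a real $h\in C_c^\infty(0,\bar s)$ with $\langle h,Gh\rangle<0$.*

**Proof.** Since $h=-\pi'+(m+\gamma)\pi$ and $\pi(\bar s)=0$, integration by parts gives

$$
\tfrac12\langle h,Gh\rangle=\beta_0x(0)^2+\|x'+mx\|_\beta^2-\gamma^2\|x\|_\beta^2.
$$

As $\gamma^2>\Lambda$, the right side is negative on a nonempty open subset of $H^1$. It remains to show that $G(C_c^\infty)$ is dense in $H^1$.

The map $x\mapsto\big(2\beta_0x(0),\,2\beta(x'+(m-\gamma)x)\big)$ is an isomorphism of $H^1$ onto $\mathbb R\times H$. The pairs $(\pi(0),\pi)$ with $\pi\in H^1$ and $\pi(\bar s)=0$ are dense in $\mathbb R\times H$. So $G(H)$ is dense in $H^1$, and by continuity so is $G(C_c^\infty)$. ∎

**Theorem 6.2** *Let $\vartheta$ be as above, and let $\alpha_0\in H$ be continuous and positive on $[0,\bar s)$. Arbitrarily close to $\alpha_0$ in the uniform norm there is a positive $\alpha$, with $\alpha-\alpha_0\in C_c^\infty$, having the following property. There are a strictly concave quadratic $R$, a stock $\bar k$, a number $\omega>0$ and a complex $y\in H^1$ with $\int\alpha y\ne0$ such that, for $F(k)=R(\langle\alpha,k\rangle)$ and every real $c$, the path*

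$$
k(t)=\bar k+c\,e^{-\vartheta t}\operatorname{Re}(e^{i\omega t}y)
$$

*is optimal.*

**Proof.** For real $f\in H$ define

$$
D_f(\omega)=\iint f(s)f(\sigma)\,e^{\gamma(s-\sigma)}\Gamma(s,\sigma)\,e^{i\omega(\sigma-s)}\,ds\,d\sigma.
$$

The integral converges absolutely, because $G$ is bounded and its kernel is positive. We first find $\alpha$ and $\omega$ for which $D_\alpha(\omega)$ is a negative real number.

Take $h$ from Lemma 6.1, so that $D_h(0)<0$. By symmetry of $\Gamma$,

$$
\operatorname{Im}D_h'(0)=-\iint h(s)h(\sigma)\,\Gamma(s,\sigma)\,(s-\sigma)\sinh\big(\gamma(s-\sigma)\big)\,ds\,d\sigma.
$$

This quadratic form is negative at every nonzero $h_1\ge0$ in $C_c^\infty$. Replacing $h$ by $h+\tau h_1$ for a suitable small $\tau$, we may therefore assume that $\operatorname{Im}D_h'(0)\ne0$ as well. Choose $\nu_0>0$ so that $\operatorname{Re}D_h<0$ on $[-\nu_0,\nu_0]$ and the two numbers $\operatorname{Im}D_h(\pm\nu_0)$ have opposite signs.

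Scale $h$ so that $\sup|h|$ is as small as required and $|h|<\alpha_0$. Put $\alpha_n=\alpha_0+h\cos ns$. Then

$$
\alpha_n(\sigma)e^{i(n+\nu)\sigma}=e^{i\nu\sigma}\Big(\tfrac12h+\alpha_0e^{in\sigma}+\tfrac12he^{2in\sigma}\Big).
$$

By the Riemann–Lebesgue lemma in $\mathbb R^2$, we have $D_{\alpha_n}(n+\nu)\to\frac14D_h(\nu)$ uniformly for $|\nu|\le\nu_0$. Fix $n$ large and set $\alpha=\alpha_n$. The intermediate value theorem gives $\omega>0$ and $A>0$ with $D_\alpha(\omega)=-1/A$.

Now apply (20) with $\alpha e^{i\omega s}$ in place of $h$ and with $\xi(t)=e^{i\omega t}$. Writing $y=e^{-i\omega s}G(\alpha e^{i\omega\cdot})$, we get

$$
z=e^{(i\omega-\vartheta)t}y,\qquad g=e^{(i\omega-\vartheta)t}\alpha,\qquad \int\alpha y=D_\alpha(\omega)=-\frac1A.
$$

Thus $g=-A\alpha\int\alpha z$. Choose any $B>0$, let $\bar k$ correspond to $\bar g=B\alpha$, and set

$$
R(Q)=BQ-\frac A2\big(Q-\langle\alpha,\bar k\rangle\big)^2.
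$$

Then $DF(\bar k+c\operatorname{Re}z)=\bar g+c\operatorname{Re}g$, and (21) applies. ∎

**Corollary 6.3** *All optimal paths converge, for every smooth technology, if and only if $\rho\le\rho^*$. If $\rho>\rho^*$, there is a single-output technology with quadratic revenue that has nonconstant periodic optimal paths. If $\rho<\rho^*$, the rate $\theta$ in Theorem 5.1(i) cannot be increased, even with a constant depending on $F$ and $k_0$.*

**Proof.** For $\rho\le\rho^*$ use Theorem 5.1(ii). For $\rho>\rho^*$ take $\vartheta=0$ in Theorem 6.2.

For the last claim, take $\vartheta$ slightly larger than $\theta$. This is allowed unless $\bar s=+\infty$ and $\theta\ge\mu$. In that case use a linear technology, for which $\|k(t)-k_\infty\|=e^{-\mu t}\|k_0-k_\infty\|$. ∎

When $\bar s<\infty$, these cycles are compatible with positivity of capital. Indeed $\bar k$ is $B$ times a function with positive minimum, plus a fixed bounded function. For $B$ large and $c$ small, capital and marginal revenue stay positive along the cycle, which therefore remains optimal under the constraint $k\ge0$.

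Much more complicated dynamics also occur. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Theorem 6.4** *Let $\rho>\rho^*$. Let $\Phi_t$ be the flow of a Lipschitz vector field on $\mathbb R^d$, and let $Y$ be a nonempty compact invariant set. There are an increasing, concave, Lipschitz technology $F$, numbers $\varepsilon,\omega>0$, and a continuous injection $\iota:Y\times\mathbb T\to H$ such that the optimal path from $\iota(y,\varphi)$ is*

$$
k(t)=\iota(\Phi_{\varepsilon t}y,\ \varphi+\omega t).
$$

**Proof.** Take $\vartheta=0$, $h$ from Lemma 6.1 and $x=Gh$. Write $\int hx=-4\delta$, with $\delta>0$. For $\eta=(y,\varphi)$ put $y_0=1$ and define

$$
\zeta_j(\eta)=y_je^{i(j+1)\varphi}\quad(0\le j\le d),\qquad \xi_\eta(t)=\operatorname{Re}\sum_{j=0}^d\zeta_j(\Phi_{\varepsilon t}y,\varphi+\omega t).
$$

For two points $\eta,\eta'$ let $\Delta=\zeta(\eta)-\zeta(\eta')\in\mathbb C^{d+1}$. Since $y_0=1$ and $Y$ is bounded,

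$$
|y-y'|+|e^{i\varphi}-e^{i\varphi'}|\le K|\Delta|.
$$

For $s\in\operatorname{supp}h$, Gronwall's lemma shows that $y\mapsto\Phi_{-\varepsilon s}y-y$ has supremum and Lipschitz constant $O(\varepsilon)$ on $Y$. Hence, uniformly in $\omega$, $\eta$, $\eta'$ and such $s$,

$$
\xi_\eta(-s)-\xi_{\eta'}(-s)=\operatorname{Re}\sum_j\Delta_je^{-i(j+1)\omega s}+O(\varepsilon|\Delta|).
$$

By the Riemann–Lebesgue lemma, the integral of $hx$ against the square of the first term on the right is $(-2\delta+o(1))|\Delta|^2$ as $\omega\to\infty$. We can therefore fix $\omega$ large and $\varepsilon$ small so that, for all $\eta$ and $\eta'$,

$$
\int h(s)x(s)\big(\xi_\eta(-s)-\xi_{\eta'}(-s)\big)^2ds\le-\delta|\Delta|^2. \tag{22}
$$

Take $\bar g=Be^{-s}$ and the corresponding $\bar k$. Define

$$
\iota(\eta)=\bar k+\xi_\eta(-\cdot)\,x,\qquad g_\eta=\bar g+\xi_\eta(-\cdot)\,h,\qquad \Psi(\eta)=\langle\bar g,\iota(\eta)\rangle+\tfrac12\int hx\,\xi_\eta(-s)^2ds,
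$$

with $B$ so large that every $g_\eta$ is nonnegative. The map $\iota$ is continuous, and (22) shows that it is injective. Also by (22),

$$
\Psi(\eta')-\Psi(\eta)-\langle g_\eta,\iota(\eta')-\iota(\eta)\rangle=\tfrac12\int hx\,\big(\xi_{\eta'}(-s)-\xi_\eta(-s)\big)^2ds\le0.
$$

As in [Rockafellar, 1966], take the lower envelope of the affine functions:

$$
F(k)=\inf_\eta\big\{\Psi(\eta)+\langle g_\eta,k-\iota(\eta)\rangle\big\}.
$$

This function is finite, concave, increasing and Lipschitz. The last inequality gives $F(\iota(\eta))=\Psi(\eta)$, and hence $g_\eta\in\partial F(\iota(\eta))$.

For $\eta(t)=(\Phi_{\varepsilon t}y,\varphi+\omega t)$ we have $\xi_{\eta(t)}(-s)=\xi_\eta(t-s)$. So $\iota(\eta(t))-\bar k$ and $g_{\eta(t)}-\bar g$ have the form (20), and (21) completes the proof. ∎

In particular, if $\Phi$ has positive topological entropy on $Y$, then so does the optimal dynamics on $\iota(Y\times\mathbb T)$.

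## 7 Investment irreversibility

With a linear technology, irreversibility only truncates the optimal investment policy. With a general technology, no positive discount rate guarantees convergence.

**Proposition 7.1** *Let $\bar s<\infty$, $q_0=0$ and $\inf q>0$, and impose $u\ge0$, $v\ge0$. For every $\rho>0$ there is a technology $R(\langle\alpha,k\rangle)$, with $\alpha>0$ and $R$ strictly concave and quadratic, that has a nonconstant periodic optimal path.*

**Proof.** Repeat the construction of Theorem 6.2 with $\vartheta=0$, $\alpha_0=1$, and $1/\beta$ replaced by $0$, so that the resulting paths have $u=0$. The kernel $\Gamma$ is still positive and symmetric. Moreover

$$
\langle h,Gh\rangle=\frac1{2\beta_0}\int e^{-\mu s}h\,ds\int e^{-(\rho+\mu)s}h\,ds.
$$

The two linear functionals are independent, so the conclusion of Lemma 6.1 holds for every $\rho>0$.

We obtain a periodic path along which $DF(k(t))=(B+c\cos\omega t)\,\alpha$. Its control is $u=0$, $v=p(\cdot,0)/2\beta_0$, where $p=P(DF(k))$. For $0<c<B$ and $B$ small we have $0\le p\le q$. So $v\ge0$, and for every $\tilde U$ with $\tilde u\ge0$,

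$$
C'(U)(\tilde U-U)\ge p(t,0)(\tilde v-v)+\langle p,\tilde u-u\rangle.
$$

Optimality follows as in Proposition 4.4. ∎

## 8 Exogenous Innovation

Let $0\le n<\rho/2$. Suppose that revenue at time $t$ is $e^{2nt}F(e^{-nt}k)$, that unit prices are $e^{nt}q_0$ and $e^{nt}q$, and that $\beta_0$ and $\beta$ do not change. If $F$ is homogeneous of degree $\eta$, this means that productivity grows at the rate $(2-\eta)n$.

The variables $e^{-nt}k$ and $e^{-nt}U$ solve problem (1)–(2) with $\mu+n$ and $\rho-2n$ in place of $\mu$ and $\rho$. This change leaves $m$, and hence $\Lambda$, unaltered. Theorem 5.1(i) gives the following.

**Corollary 8.1** *Suppose that the detrended problem satisfies Assumption 2.1 and that $\theta+n>0$. There is a unique optimal balanced growth path $e^{nt}k_\infty$, and every optimal path satisfies $\|e^{-nt}k(t)-k_\infty\|\le Ke^{-(\theta+n)t}$.*

## 9 Conclusions

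With reversible investment and quadratic adjustment costs, the cost structure and the ageing of capital decide whether all concave technologies are stable. The dividing line is $\rho^*$. When adjustment costs do not increase with age, a large innovation cost relative to the cost of installing young goods makes $\rho^*$ large.

The threshold concerns the class of all technologies. Particular ones, such as the linear one, remain stable above it. We have not settled the case $\rho=\rho^*$ for nonsmooth technologies, nor found the exact threshold for costs that are not quadratic.

## A Appendix

**Proof of Proposition 2.2.** For $r>0$, solving $x'+rx=f$ shows that $\beta_0x(0)^2+\|x'+rx\|_\beta^2$ is equivalent to the squared $H^1$ norm. So $\Lambda>0$, and $a(x)\ge c\|x\|_\beta^2$ for some $c>0$. Since $|b(x)|\le\|x\|_\beta\,a(x)^{1/2}$, we get $\rho^*>0$. Since $b(e^{-2\mu s})>0$, we get $\rho^*<\infty$.

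Expanding the numerator of (3) gives

$$
\Lambda-\frac{\rho^2}4=\inf_x\frac{a(x)-\rho\,b(x)}{\|x\|_\beta^2}.
$$

This is at least $c(1-\rho/\rho^*)$ when $\rho\le\rho^*$, and it is negative when $\rho>\rho^*$. When $\rho=\rho^*$, choose $x_j$ with $a(x_j)=1$ and $b(x_j)\to1/\rho^*$. Then $\|x_j\|_\beta\ge b(x_j)$, so the infimum is zero.

Now let $\beta$ be nonincreasing. Its superlevel sets are intervals starting at $0$, so $2\int\beta xx'\ge-\beta(0)x(0)^2$. With $\ell=\min(\kappa,m)$, the identity

$$
(x'+mx)^2=(x'+(m-\ell)x)^2+2\ell xx'+\ell(2m-\ell)x^2
$$

gives $\Lambda\ge\ell(2m-\ell)=m^2-(m-\kappa)_+^2$. If $\beta$ is constant and $\bar s=+\infty$, equality follows by testing (3) with $e^{-rs}$ and letting $r\downarrow m-\ell$.

It remains to compare $\ell(2m-\ell)$ with $\rho^2/4$. If $\rho\le2\kappa$, then $\rho/2\le\ell\le m$ and $\rho/2<m$, so $\ell(2m-\ell)>\rho^2/4$. If $\rho>2\kappa$, then $\ell=\kappa$ and

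$$
\ell(2m-\ell)-\rho^2/4=2\kappa\mu-(\rho/2-\kappa)^2.
$$

The claims on $\rho^*$ follow. ∎

**Proof of Proposition 4.1.** Being concave and upper semicontinuous, $F$ satisfies $F(k)\le K(1+\|k\|)$. With (7) and Young's inequality, this gives the bound on $J_T$.

If controls converge in the norm $E_T^{1/2}$, the states converge at each time and in discounted mean square. Fatou's lemma, applied to $K(1+\|k\|)-F(k)\geq0$, shows that $J_T$ is upper semicontinuous. Being concave, it is weakly upper semicontinuous. It is also coercive and strictly concave on its nonempty domain, so it has exactly one maximizer. ∎

**Lemma A.1** *Let $F$ be smooth and $\rho=\rho^*$. Then (13) holds for all pairs of optimal paths, with a constant depending on $F$ in place of $M$ and some $\varepsilon>0$ in place of $\theta$.*

**Proof.** Let $z,W,g$ be as in (19), and put $N=e^{-\rho t}\|z\|_\beta^2$ and $Z=\max_{[0,1]}\|z\|^2$. For $S\ge1$ and $0<\varepsilon\le\mu/4$ take

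$$
\psi(t)=\min(t,1)\,e^{(\rho/2+\varepsilon)\min(t,S)}.
$$

Apply (10) to the path $\psi^2z$, and then use (19) and (9). For some $\delta>0$ depending only on $L$ and $M$,

$$
\int_0^\infty e^{-\rho t}(W,W^{\psi^2})\,dt=\frac12\int_0^\infty e^{-\rho t}\psi^2\langle g,z\rangle\,dt\le-\delta E(\psi W).
$$

By (8) and Lemma 3.1,

$$
\Lambda\int_0^\infty\psi^2N+\delta E(\psi W)\le\int_0^\infty\psi'^2N.
$$

Here $\Lambda=\rho^2/4$, and $0\le\psi'\le(\rho/2+\varepsilon)\psi$ for $t>1$. Hence

$$
\delta E(\psi W)\le MZ+(\rho\varepsilon+\varepsilon^2)\int_1^\infty\psi^2N.
$$

The weight $\chi=e^{-\rho t}\psi^2$ satisfies $\chi(t)\le e^{\mu(t-\tau)/2}\chi(\tau)$ for $1\le\tau\le t$. So (6), with $t_0=1$, gives

$$
\int_1^\infty\psi^2N\le M_1\big(Z+E(\psi W)\big),
$$

where $M_1$ does not depend on $S$ or $\varepsilon$.

Choose $\varepsilon$ with $(\rho\varepsilon+\varepsilon^2)M_1\le\delta/2$, and let $S\to\infty$. Then $\int_1^\infty e^{2\varepsilon t}|W|^2dt$ is at most a fixed multiple of $Z$. Since $2\varepsilon<\mu$, (6) gives the same bound for $e^{2\varepsilon t}\|z(t)\|^2$. ∎
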